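\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Tight Bounds on the Smallest Singular Value of Deep ReLU Features\\ down to the Interpolation Threshold:\\ A Phase Transition at the Fourth Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
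\maketitle

\begin{abstract}
The smallest singular value of a hidden feature matrix decides whether a random network can memorize its data with a linear readout, and it underlies lower bounds on the Neural Tangent Kernel. For deep ReLU networks, its order is known when the layer is wider than the number of samples $N$ by logarithmic factors. We find the width at which it first becomes positive, and we determine its order at all larger widths outside a narrow window. The answer changes with depth. In the first three hidden layers, exactly $N$ neurons give full rank, and the smallest singular value scales as for a matrix with independent entries. From the fourth layer on, both statements fail. A polynomial number of extra neurons is needed, which we compute to first order, and the smallest singular value vanishes with a larger exponent that depends on the layer. The transition occurs where the correlation between the features of two inputs crosses $1/2$. The input dimension and the preceding widths may be as small as any fixed power of $N$.
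\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_N\in\R^d$ be inputs to a ReLU network whose hidden layers are
\begin{equation}\label{eq:net}
f_0(x)=x,\qquad f_l(x)=\sigma(W_l^Tf_{l-1}(x))\in\R^{n_l},\qquad \sigma(y)=\max(y,0).
\end{equation}
Here $n_0=d$, and $W_l\in\R^{n_{l-1}\times n_l}$ has independent $\mathcal N(0,\beta_l^2)$ entries. The feature matrix of layer $k$ is $F_k=[f_k(x_1),\dots,f_k(x_N)]^T\in\R^{N\times n_k}$, and we write $\smin(F_k)^2=\lmin(F_kF_k^T)$.

A linear readout of layer $k$ can fit all labels exactly when $\smin(F_k)>0$. The norm of the readout needed for the worst unit label vector is $1/\smin(F_k)$, and gradient flow on the readout converges at rate $\smin(F_k)^2$. This quantity also gives lower bounds on the smallest eigenvalue of the Neural Tangent Kernel (NTK). Nguyen, Mondelli and Mont\'ufar \cite{NMM} obtained their NTK bounds by proving that
\begin{equation}\label{eq:NMM}
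\smin(F_k)^2=\Theta\Big(d\prod_{l=1}^kn_l\beta_l^2\Big)\qquad\text{when } n_k=\Omega(N\log^2N).
\end{equation}

Counting dimensions only requires $n_k\ge N$. How many neurons does a random layer actually need, and how does its conditioning deteriorate near that width? Random matrix theory suggests an answer. Put
\[
\delta=\frac{n_k-N+1}{n_k}.
\]
An $N\times n_k$ matrix with independent standardized sub-gaussian entries has $\smin^2$ of order $n_k\delta^2$ for every $n_k\ge N$ \cite{RV,Wei}. Random features behave like Gaussian matrices in many respects, so one might expect that $N$ neurons suffice and that \eqref{eq:NMM} acquires a factor $\delta^2$.

\paragraph{Main contributions.}
We show that this prediction is correct for $k\le3$ and wrong for every $k\ge4$. For centered data, the features of two different inputs at layer $l$ have correlation close to $\rho_l$, where
\begin{equation}\label{eq:rho}
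\rho_0=0,\qquad \rho_{l+1}=\varrho(\rho_l),\qquad \varrho(y)=\frac{\sqrt{1-y^2}+y(\pi-\arccos y)}{\pi}.
\end{equation}
This sequence increases, and $\rho_2=0.4937\ldots<1/2<\rho_3=0.6048\ldots$

First, let $n_k^*$ be the width at which $F_k$ reaches rank $N$ when neurons are added one at a time. Theorem \ref{thm:width} shows that, with probability tending to one,
\[
n_k^*=N\quad(k\le3),\qquad\qquad n_k^*=N+N^{2-1/\rho_{k-1}+o(1)}\quad(k\ge4).
\]
In the second case it gives $n_k^*-N$ up to a factor $1+o(1)$.

Second, with $\gamma_k=1/(1-\rho_{k-1})$, Theorem \ref{thm:smin} shows that
\begin{equation}\label{eq:main}
\smin(F_k)^2=\Theta\Big(\Psi_k(\delta)\,d\prod_{l=1}^kn_l\beta_l^2\Big),\qquad
\Psi_k(\delta)=\begin{cases}\delta^2,&k\le3,\\[2pt] \delta^{\gamma_k}\log(e/\delta)^{\gamma_k/2-2},&k\ge4.\end{cases}
\end{equation}
For $k\le3$ this holds at every width $n_k\ge N$, including the square case. For $k\ge4$ it holds as soon as $n_k-N$ exceeds its critical value by a constant factor. Table \ref{tab} lists the first exponents.

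\begin{table}[h]\centering
\begin{tabular}{lcccccc}\toprule
layer $k$&1&2&3&4&5&6\\\midrule
incoming correlation $\rho_{k-1}$&0&0.318&0.494&0.605&0.681&0.736\\
$n_k^*-N$, up to logarithms&0&0&0&$N^{0.347}$&$N^{0.531}$&$N^{0.641}$\\
exponent of $\delta$ in \eqref{eq:main}&2&2&2&2.53&3.13&3.79\\\bottomrule
\end{tabular}
\caption{The interpolation width and the critical exponent (rounded).}\label{tab}
\end{table}

The cause is the mean of the features. The inputs to layer $k$ share a common direction, and the component of a neuron's weights along it acts as a random bias. A neuron with a large bias is almost dead or almost linear on the data, so it adds little to the span of the others. Near the threshold, $\smin$ is governed by the harmonic mean of these contributions. The corresponding integral diverges once the correlation reaches $1/2$.

The main difficulty is the lower bound. A column of $F_k$ has $N$ entries but may depend on only $N^{0.01}$ Gaussian variables, and its law has an atom at zero. Two intermediate results deal with this.
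\begin{itemize}
\item We bound from below the distance from one neuron to the span of the others, at every codimension. The bound covers neurons that are active on only a constant number of samples (Section \ref{sec:dist}).
\item We show that projecting out independent random vectors shrinks a fixed vector no faster than in the Gaussian case. The concentration assumed of these vectors beats the trivial bound only by an arbitrarily small power of the dimension (Section \ref{sec:proj}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $\|\cdot\|$ for Euclidean and operator norms, $P_V$ for the orthogonal projection onto $V$, and $M^{\circ j}$ for a Hadamard power. The variable $g$ is standard Gaussian and $Q(y)=\PP(g>y)$. The layer $k$ is fixed and $N$ is large. Constants $c,C>0$ may change from line to line. They depend only on $k$, on the constants in the assumptions below, and on their subscripts. An event holds \emph{w.h.p.}\ if its probability is $1-o(1)$. It holds \emph{w.o.p.}\ (with overwhelming probability) if its probability is at least $1-C_KN^{-K}$ for every $K$.

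\paragraph{Data and widths.}
The samples are i.i.d.\ and independent of the weights. We use the data model of \cite{NMM} with zero mean.

\begin{assumption}[Data]\label{ass:data}
We have $\E x=0$ and $\E\|x\|^2=\Theta(d)$. Every $1$-Lipschitz function $f$ satisfies $\PP(|f(x)-\E f(x)|>y)\le2e^{-cy^2}$ for all $y>0$.
\end{assumption}

\begin{assumption}[Widths]\label{ass:width}
For some fixed $\alpha\in(0,1]$, we have $\min(n_0,\dots,n_{k-1})\ge N^\alpha$.
\end{assumption}

\paragraph{A normal form for one layer.}
Set $\rho=\rho_{k-1}$, $b=\sqrt{\rho/(1-\rho)}$ and $\omega=N^{-\alpha/4}$. Thus $b<1$ for $k\le3$, $b>1$ for $k\ge4$, and $\gamma_k=1+b^2$. The next two lemmas are proved in Appendix \ref{app:prelim}.

\begin{lemma}\label{lem:normal}
The following holds w.o.p.\ over $F_{k-1}$. We can write $F_k=\Lambda\Phi$, where $\Lambda$ is diagonal with $\Lambda_{ii}^2=\Theta(d\beta_k^2\prod_{l=1}^{k-1}n_l\beta_l^2)$. Given $F_{k-1}$, the columns $\phi_j$ of $\Phi$ are independent copies of
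\begin{equation}\label{eq:phi}
\phi=\sigma(t\bb+Zw),\qquad (t,w)\text{ standard Gaussian},\quad t\in\R.
\end{equation}
The entries of $\bb$ satisfy $|b_i-b|\le\omega$. The rows of $Z$ are unit vectors with $|\ip{z_i,z_j}|\le\omega$ for $i\ne j$, and $\rank[\bb,Z]=\rank F_{k-1}$.
\end{lemma}

From now on we condition on such an $F_{k-1}$. A column is \emph{dead} if all its pre-activations are negative, and \emph{linear} if all are positive. For $k\ge2$, put
\begin{equation}\label{eq:D}
a=\frac1{b^2}=\frac1\rho-1,\qquad D_k=\sqrt a\,\Gamma(a)\Big(\frac N{\sqrt{4\pi\log N}}\Big)^{1-a}.
\end{equation}

\begin{lemma}\label{lem:dead}
Let $k\ge2$ and $G(y)=\PP(Q(bt)\le y)$. Then $G(y)\sim b\,y^a(4\pi\log(1/y))^{(a-1)/2}$ as $y\to0$. A column is dead with probability $(1+o(1))D_k/N$, and linear with the same probability.
\end{lemma}

\paragraph{Types of neurons.}
Define
\[
\kappa(t)=NQ(b|t|),\qquad v(t)=\E(g-b|t|)_+^2=\Theta\Big(\frac{Q(b|t|)}{(1+b|t|)^2}\Big).
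\]
Roughly, $\kappa(t)$ counts the samples on the less likely side of the kink, and $v(t)$ is the variance of the nonlinear part of one entry. Fix $\eta\in(0,\alpha/400]$ so small that $a(1-4\eta)>1$ if $0<b<1$, and $\eta<a/21$ if $b>1$. We call $t$, or the corresponding column,
\[
\text{\emph{typical} if }\kappa(t)\ge N^{4\eta},\qquad\text{\emph{extreme} if }\kappa(t)<N^{4\eta},\qquad\text{\emph{central} if }|t|\le2N^{-\eta}.
\]
Central columns are typical. To an extreme column we associate the sparse vector
\begin{equation}\label{eq:psi}
\psi=\sigma\big(-\operatorname{sign}(t)(t\bb+Zw)\big),\qquad\text{so that}\qquad \phi=\psi+\mathbf 1_{t>0}\,(t\bb+Zw).
\end{equation}
A \emph{pool} is a family of $n\in[N,2N]$ independent columns. W.h.p.\ all its columns have $|t_j|\le3\sqrt{\log N}$, and its number $p$ of central columns lies in $[N^{1-\eta},4N^{1-\eta}]$. For $b>0$, a column is extreme with probability $2G(N^{4\eta-1})$. Hence w.h.p.\ the number $M$ of extreme columns satisfies
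\begin{equation}\label{eq:M}
M=0\quad(b<1),\qquad\qquad M\le N^{1-a+5\eta}\quad(b>1).
\end{equation}

\section{The Interpolation Width}

Draw the neurons of layer $k$ one after another, and let $n_k^*$ be the first width at which $\rank F_k=N$.

\begin{theorem}[Interpolation width]\label{thm:width}
Let Assumptions \ref{ass:data} and \ref{ass:width} hold and let $N\to\infty$. If $k\le3$, then $\PP(n_k^*=N)\to1$. If $k\ge4$, then, with $D_k$ as in \eqref{eq:D},
\[
\frac{n_k^*-N}{D_k+(D_k-n_{k-1})_+}\longrightarrow1\qquad\text{in probability}.
\]
\end{theorem}

About $D_k$ neurons are dead. Another $D_k$ are linear, and these span at most $n_{k-1}$ dimensions. The theorem says that all other linear dependencies together are of lower order. In particular, a bottleneck just before layer $k$ can double the number of extra neurons, but cannot do more. Since $\rho_2$ is very close to $1/2$, convergence is slow for $k=3$: the expected number of dead neurons decays only like $N^{-0.025}$.

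\subsection{Proof of Theorem \ref{thm:width}}

The proof uses the lemmas of Section \ref{sec:dist}.

\paragraph{Step 1: only extreme columns lose rank.}
Consider a pool of size $n=N+o(N)$ whose $M$ extreme columns have rank at least $M-(n-N)$. We claim that the pool then has rank $N$, outside an event of probability $o(1)$.

Start with a maximal independent set of extreme columns. Append typical non-central columns until there are $N-p$ columns; by the hypothesis there are enough of them. Each new column is independent of the previous ones, whose span has codimension at least $p$. By Lemma \ref{lem:large}(a), it increases the rank w.o.p. The orthogonal complement $V$ of these $N-p$ columns is spread by Lemma \ref{lem:spread}. By Lemma \ref{lem:small}(b), the projections of the central columns span $V$ w.h.p. This proves the claim. For $k\le3$, take $n=N$ and use \eqref{eq:M}.

\paragraph{Step 2: the lower bound for $k\ge4$.}
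Let $E_0$ be the column space of $[\bb,Z]$, let $R=\dim E_0$, and put $\Delta=D_k+(D_k-R)_+$. By Lemma \ref{lem:dead}, a pool of size $n=N+O(D_k)$ has $(1+o(1))D_k$ dead columns and $(1+o(1))D_k$ linear columns w.h.p. The linear ones lie in $E_0$. So the rank is at most $n-(1-o(1))\Delta$, and $n_k^*\ge N+(1-o(1))\Delta$.

\paragraph{Step 3: the upper bound for $k\ge4$.}
By Step 1, it suffices to show that the extreme columns of such a pool have rank at least $M-(1+o(1))\Delta$ w.h.p. Every subspace $E\subseteq\R^N$ has a set of $\dim E$ coordinates on which no nonzero vector of $E$ vanishes identically. A union bound over these coordinates gives, for an extreme $|t|\le3\sqrt{\log N}$,
\begin{equation}\label{eq:sparse}
\PP(\psi\ne0,\ \psi\in E\mid t)\le CN^{4\eta-1}\dim E.
\end{equation}

Suppose first that $R\le N^{1-a+11\eta}$. Reveal the extreme columns one at a time, and apply \eqref{eq:sparse} to the span of $E_0$ and the previous $\psi_j$. The expected number of nonzero $\psi_j$ that fall in this span is at most
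\[
CN^{4\eta-1}M(R+M)\le CN^{1-2a+20\eta}=o(D_k).
\]
So after discarding $o(D_k)$ of them, the extreme columns with $\psi_j\neq0$ are independent modulo $E_0$. Those with $\psi_j=0$ are dead or linear. The linear ones are almost surely in general position in $E_0$, because the pre-activation vectors have a density on $E_0$. This gives the required rank.

Suppose next that $R>N^{1-a+11\eta}$, so that $\Delta=D_k$. The same argument without $E_0$ shows that the extreme columns with $t_j<0$ lose at most $(1+o(1))D_k$ in rank. Let $I$ be the union of the supports of all $\psi_j$. By Markov's inequality, $|I|\le N^{1-a+10\eta}$ w.h.p., so the restriction of $E_0$ to the coordinates outside $I$ has dimension at least $M$. On these coordinates, the extreme columns with $t_j>0$ equal their pre-activations. Given their index set and all other columns, these pre-activations are independent with densities on $E_0$. For each of the finitely many possible sets $I$, their restrictions are therefore almost surely independent modulo the restrictions of the other extreme columns. So they lose no rank.

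\paragraph{Step 4: replacing $R$ by $n_{k-1}$.}
Consider the first $\min(n_{k-1},\lceil D_k\rceil)$ columns of layer $k-1$. W.h.p.\ all but a fraction $o(1)$ of them are typical for that layer, and these are independent by Lemma \ref{lem:large}(a). Hence $(1-o(1))\min(n_{k-1},D_k)\le R\le n_{k-1}$, and $\Delta=D_k+(D_k-n_{k-1})_++o(D_k)$. \qed

\section{The Smallest Singular Value above the Threshold}

\begin{theorem}[Smallest singular value]\label{thm:smin}
Let Assumptions \ref{ass:data} and \ref{ass:width} hold. For every $\epsilon>0$ there is $C_\epsilon$ such that the following is true for all large $N$. Let $n_k\ge N$ if $k\le3$, and $n_k\ge N+C_\epsilon D_k$ if $k\ge4$. Then, with probability at least $1-\epsilon$,
\[
C_\epsilon^{-1}\,\Psi_k(\delta)\ \le\ \frac{\smin(F_k)^2}{d\prod_{l=1}^kn_l\beta_l^2}\ \le\ C_\epsilon\,\Psi_k(\delta),
\]
where $\delta=(n_k-N+1)/n_k$ and $\Psi_k$ is defined in \eqref{eq:main}.
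\end{theorem}

By Theorem \ref{thm:width}, the condition on $n_k$ for $k\ge4$ is optimal apart from the value of $C_\epsilon$. For every $k$, the ratio in the theorem is of constant order exactly when $n_k/N$ stays bounded away from one. Thus the theorem also identifies the full range of validity of \eqref{eq:NMM}. Since $\rho_l\to1$, the exponent $\gamma_k$ is unbounded in $k$.

The result carries over to the NTK $\bar K^{(L)}$ of a network with output $W_L^Tf_{L-1}$, where $L>k$. By \cite[Section 4.1]{NMM}, $\lmin(\bar K^{(L)})$ is at least $\smin(F_k)^2$ times a factor of order $\prod_{l=k+1}^{L-1}n_l\prod_{l=k+2}^L\beta_l^2$, except with probability $N\sum_{l=0}^{L-1}e^{-\Omega(n_l)}$. So if the later hidden layers have width at least $C\log N$, then with probability $1-\epsilon-o(1)$,
\[
\lmin(\bar K^{(L)})=\Omega\Big(\Psi_k(\delta)\,d\prod_{l=1}^{L-1}n_l\prod_{l\ne k+1}\beta_l^2\Big).
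\]
For $k=L-1$ this is the exact order for the kernel of the output layer. We do not claim that it is tight for the full NTK as $\delta\to0$.

\subsection{Proof of Theorem \ref{thm:smin}}

Put $m=n_k-N$. By Lemma \ref{lem:normal}, we must show that $\smin(\Phi)^2=\Theta(n_k\Psi_k(\delta))$. It is enough to do so with probability $1-O(\epsilon)$.

For a set $J$ of columns and $j\in J$, let $d_j(J)$ be the distance from $\phi_j$ to the span of the other columns in $J$. When these columns are independent, $\sum_{j\in J}d_j(J)^{-2}$ is the trace of the inverse of their Gram matrix. Let $\bar\phi=\phi\mathbf 1_{|t|\le1}$ and $\bar\Sigma=\E\bar\phi\bar\phi^T$. The following lemma, proved in Appendix \ref{app:dist}, turns a bound on distances into a bound on the smallest eigenvalue.

\begin{lemma}[Adding fresh neurons]\label{lem:fresh}
Fix a pool satisfying \eqref{eq:spread} below, and let $A=\sum_j\phi_j\phi_j^T$. Let $s,B\ge1$ and $\theta=s/B$. Suppose the pool contains a set $J$ with $|J|\ge N-2s$ and $\sum_{j\in J}d_j(J)^{-2}\le B$. Then
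\begin{equation}\label{eq:trace}
\tr\big(\bar\Sigma(A+\theta I)^{-1}\big)\le CB.
\end{equation}
Moreover, there is a constant $C_*$ such that, after adding $n'\ge C_*s$ independent columns, the matrix of all columns has $\smin^2\ge c\theta$ with probability at least $1-e^{-cn'}$.
\end{lemma}

\paragraph{Large widths.}
The bound $\smin(\Phi)^2\le C_\epsilon n_k$ follows from Markov's inequality for the first row of $\Phi$. If $n_k\ge CN$, then Lemma \ref{lem:ball} applies to $\mathcal U=\{u:\|u\|_*=1\}$, since $\E\|h\|\le C\sqrt{N/n_k}$. It gives $\smin(\Phi)^2\ge cn_k$. Also, $\smin(\Phi)$ cannot decrease when columns are added. We may therefore assume that $m\le cN$ for a small constant $c$.

\paragraph{Lower bound for $k\le3$.}
Take the first $N$ columns as the pool. Lemma \ref{lem:neg} with $s=0$ gives $\smin(\Phi)^2\ge1/(C_\epsilon N)$, which settles the case of bounded $m$. Otherwise, apply Lemma \ref{lem:neg} with $s=\lfloor m/C_*\rfloor$. Then Lemma \ref{lem:fresh}, with $B=C_\epsilon N/s$ and $n'=m$, gives $\smin(\Phi)^2\ge c_\epsilon m^2/N$.

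\paragraph{Upper bound for $k\le3$.}
The matrix $A=\Phi\Phi^T$ is invertible w.h.p. Add one more column $\phi$. When $A$ is invertible, $(1+\phi^TA^{-1}\phi)^{-1}$ is the last diagonal entry of the projection onto the kernel of $[\Phi,\phi]$, and this kernel has dimension $m+1$. By exchangeability,
\[
\E\big[(1+\phi^TA^{-1}\phi)^{-1};\ A\text{ invertible}\big]\le(m+1)/N.
\]
Restrict to $|t|\le1$, and apply Jensen's inequality in $\phi$ and Markov's inequality in $A$. With probability $1-\epsilon-o(1)$,
\begin{equation}\label{eq:lev}
1+\tr(\bar\Sigma A^{-1})\ge c\epsilon N/(m+1).
\end{equation}
Let $s=K(m+1)$ for a large integer $K=K(\epsilon)$. If $s>c_*N/2$, the bound for large widths already suffices. Otherwise, Lemma \ref{lem:neg} shows that \eqref{eq:trace} holds with $B=C_\epsilon N/s$ for the first $N$ columns, and hence for $A$. If $\lmin(A)\ge\theta=s/B$, then $\tr(\bar\Sigma A^{-1})\le2CB$. This contradicts \eqref{eq:lev} when $K$ is large. So $\lmin(A)\le s^2/(C_\epsilon N)$, as required.

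\paragraph{Lower bound for $k\ge4$.}
Gaussian tail estimates show that
\begin{equation}\label{eq:vtau}
Q(\tau)=\Theta(m/N)\quad\Longrightarrow\quad m\,v(\tau)=\Theta\big(m\,\delta^{b^2}\log(e/\delta)^{(b^2-3)/2}\big)=\Theta(n_k\Psi_k(\delta)).
\end{equation}
Since $b>1$, the following integrals are dominated by their upper endpoint:
\begin{equation}\label{eq:int}
\E\frac{\mathbf 1_{|t|\le\tau}}{v(t)}\le\frac{CQ(\tau)}{v(\tau)},\qquad \E\frac{\mathbf 1_{|t|\le\tau}}{\kappa(t)}\le\frac{CQ(\tau)}{\kappa(\tau)}.
\end{equation}
Take a pool of $n=N+\lceil m/2\rceil$ columns and keep the others fresh. Define $\tau$ by $2nQ(\tau)=m/4$, and let $s=\lfloor m/(3C_*)\rfloor$. Let $J$ consist of the $N-s$ columns of the pool with the smallest $|t_j|$. W.h.p.\ they all have $|t_j|\le\tau$.

Call $j\in J$ \emph{bad} if $d_j(J)^2<cs\,v(t_j)$. Since $s$ is at least a power of $N$, Lemma \ref{lem:small}(a) and \eqref{eq:int} bound the expected number of bad columns, on an event of probability $1-o(1)$, by $o(1)+Cm/\kappa(\tau)$. Now $m=\Theta(NG(\kappa(\tau)/N))$ and $D_k=\Theta(NG(1/N))$. By Lemma \ref{lem:dead}, the hypothesis $m\ge C_\epsilon D_k$ thus makes $\kappa(\tau)$ as large a constant as we wish. So with probability $1-\epsilon-o(1)$ at most $s$ columns are bad.

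Remove the bad columns to obtain $J'$. This can only increase the remaining distances. By \eqref{eq:int} and Markov's inequality,
\[
\sum_{j\in J'}d_j(J')^{-2}\le\frac Cs\sum_{j:\,|t_j|\le\tau}\frac1{v(t_j)}\le\frac{C_\epsilon}{v(\tau)}.
\]
Lemma \ref{lem:fresh} gives $\smin(\Phi)^2\ge c_\epsilon m\,v(\tau)$, and \eqref{eq:vtau} concludes.

\paragraph{Upper bound for $k\ge4$.}
Now define $\tau$ by $n_kQ(\tau)=4m$, and condition on all $t_j$. W.h.p.\ there is a set $J$ of $2m$ columns with $-3\sqrt{\log N}\le t_j\le-\tau$. Choose a subspace $V$ of dimension $m$ that is orthogonal to the other $N-m$ columns and determined by them. Then
\[
m\,\smin(\Phi)^2\le\sum_{j\in J}\|P_V\phi_j\|^2.
\]
As $b>1$, we have $(1+|t|)^Cv(t)\le C'Q(|t|)$. By Lemma \ref{lem:one}(b), each term of the sum therefore has mean at most $Cm\,v(\tau)$. Markov's inequality and \eqref{eq:vtau} finish the proof. \qed

\section{Distances Between Neurons}\label{sec:dist}

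This section collects the estimates on the columns \eqref{eq:phi} that were used above. They are proved in Appendix \ref{app:dist}. Let $\Sigma_t=\E[\phi\phi^T\mid t]$ and $\|u\|_*^2=\sup_{|t|\le1}u^T\Sigma_tu$.

\begin{lemma}[One neuron]\label{lem:one}
Condition on $t$, where $|t|\le3\sqrt{\log N}$.
\begin{enumerate}
\item[(a)] $\Cov(\phi)\succeq c\,v(t)I$. In particular, $\|u\|\le C\|u\|_*$.
\item[(b)] If $t\le0$, then $\E\|P_V\phi\|^2\le Cv(t)\dim V+CN(1+|t|)^Cv(t)^2$ for every subspace $V$.
\item[(c)] If $|t|\le1$, then $\|\ip{u,\phi}\|_{L^q}\le C_q\|\ip{u,\phi}\|_{L^2}$ for all $u$ and $q$.
\end{enumerate}
\end{lemma}

The next statement is the small-ball method of \cite{KM}, adapted to these columns.

\begin{lemma}\label{lem:ball}
There is $c_1>0$ with the following property. Let $\mathcal U\subseteq\{u:\|u\|_*=1\}$, and let $h=\frac1n\sum_{j\le n}\xi_j\bar\phi_j$ with independent random signs $\xi_j$. Suppose $\E\sup_{u\in\mathcal U}|\ip{u,h}|\le c_1$. Then, with probability at least $1-e^{-c_1n}$, every $u\in\mathcal U$ has $|\ip{u,\phi_j}|\ge c_1$ for at least $c_1n$ indices $j$.
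\end{lemma}

The matrices $\Sigma_t$ may have many polynomially large eigenvalues. A vector that is orthogonal to most columns avoids them, and it cannot concentrate on few coordinates.

\begin{lemma}\label{lem:spread}
There are $c_*,C_1>0$ such that a pool has the following property with probability at least $1-e^{-cN}$. For all $u\in\R^N$, all sets $S$ of at most $c_*N$ coordinates, and all sets $J$ omitting at most $c_*N$ columns,
\begin{equation}\label{eq:spread}
\|u\|_*^2\le C_1\Big(\sum_{i\notin S}u_i^2+\frac1N\sum_{j\in J}\ip{u,\phi_j}^2\Big).
\end{equation}
\end{lemma}

We call a subspace $V$ \emph{spread} if $\|u\|_*^2\le C_1\sum_{i\notin S}u_i^2$ for all $u\in V$ and $|S|\le c_*N$. Under \eqref{eq:spread}, any subspace orthogonal to all but $c_*N$ columns of the pool is spread.

\begin{lemma}[Large codimension]\label{lem:large}
Fix a subspace $V$ with $\dim V\ge N^{1-\eta}/2$ and condition on $t$, where $|t|\le3\sqrt{\log N}$. The inequality $\|P_V\phi\|^2\ge c\,v(t)\dim V$ holds
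\begin{enumerate}
\item[(a)] w.o.p., if $t$ is typical;
\item[(b)] with probability at least $1-C/\kappa(t)$, if $t$ is extreme and $V$ is spread.
\end{enumerate}
\end{lemma}

To reach smaller codimension, we reveal the central columns last. Their biases are nearly constant, so the results of Section \ref{sec:proj} apply to them. Let $\mathcal T$ record which columns of a pool are central, together with $t_j$ for the others. W.h.p.\ $\mathcal T$ is \emph{good}, meaning that the bounds on $|t_j|$, $p$ and $M$ from Section \ref{sec:prelim} hold, and that \eqref{eq:spread} has conditional probability at least $1-e^{-cN}$. The last property follows from Lemma \ref{lem:spread} by Markov's inequality.

\begin{lemma}[Small codimension]\label{lem:small}
Condition on a good $\mathcal T$.
\begin{enumerate}
\item[(a)] Let $s\ge1$. Fix a set $J$ of $N-s$ columns that omits at most $c_*N/2$ columns of the pool and at most half of the central ones. For $j\in J$ and every $K$,
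\[
\PP\big(d_j(J)^2<cs\,v(t_j)\big)\le C_Ks^{-K}+\mathbf 1_{\{j\text{ extreme}\}}\,C/\kappa(t_j).
\]
\item[(b)] Let $V$ be a spread subspace of dimension $p$ determined by the non-central columns. W.h.p.\ the projections of the central columns form a basis of $V$. With probability at least $1-\epsilon$, any given one of them is at distance at least $c_\epsilon$ from the span of the others.
\end{enumerate}
\end{lemma}

For small $s$, the failure probability $s^{-K}$ does not allow a union bound over $N$ columns. An induction over the scales $s,s^2,s^4,\dots$ overcomes this.

\begin{lemma}\label{lem:neg}
Let $k\le3$ and $0\le s\le c_*N/2$. With probability at least $1-\epsilon$, a pool of $N$ columns contains a set $J$ with $|J|=N-s$ and $\sum_{j\in J}d_j(J)^{-2}\le C_\epsilon N/(s+1)$.
\end{lemma}

\section{Projections along Weakly Concentrated Vectors}\label{sec:proj}

Let $0<\eta\le1/4$. We call a random vector $Y\in\R^p$ \emph{regular} if
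\begin{enumerate}
\item[(i)] $\E YY^T=I$, and $\|\ip{u,Y}\|_{L^q}\le C_q$ for every unit vector $u$ and every $q$;
\item[(ii)] $Y$ is the image of a standard Gaussian vector under a map whose squared Lipschitz constant is at most $Cp^{1-\eta}$.
\end{enumerate}
In this section all constants and rates depend only on those in (i) and (ii).

\begin{theorem}[Distance to a random span]\label{thm:proj}
Let $Y_1,\dots,Y_p$ be independent copies of a regular vector.
\begin{enumerate}
\item[(a)] For every $x\in\R^p$, every $1\le s\le p$ and every $K$,
\[
\PP\Big(\dist\big(x,\spn(Y_{s+1},\dots,Y_p)\big)^2<\frac s{2p}\|x\|^2\Big)\le C_Ks^{-K}.
\]
\item[(b)] As $p\to\infty$, the vectors are linearly independent with probability tending to one, and $\dist(Y_1,\spn(Y_2,\dots,Y_p))$ converges in law to $|g|$.
\end{enumerate}
\end{theorem}

Condition (ii) gives no concentration for projections of $Y$ onto fixed subspaces of dimension below $p^{1-\eta}$. The subspaces that arise here are not arbitrary, however. In every direction of such a subspace, $Y$ has nearly Gaussian moments.

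\begin{lemma}\label{lem:gauss}
Let $s_*=\lceil p^{1-\eta/4}\rceil$, and let $H_{s_*}$ be the $s_*$-dimensional subspace orthogonal to $Y_{s_*+1},\dots,Y_p$ constructed in Appendix \ref{app:proj}. For every $r$, with probability at least $1-C_re^{-cs_*}$, all unit vectors $u\in H_{s_*}$ satisfy $|\E_Y\ip{u,Y}^r-\E g^r|\le C_rp^{-c}$.
\end{lemma}

The idea is that every direction with non-Gaussian moments correlates with a set of small Gaussian width, and $H_{s_*}$ is nearly orthogonal to any such set. Given the lemma, the normalized projections onto the successive orthogonal complements form a martingale up to a summable error. The proofs are in Appendix \ref{app:proj}.

\section{Further Related Work}

The closest result is \cite[Theorem 5.1]{NMM}, which is \eqref{eq:NMM} and does not need centered data. We use its device of combining Hermite expansions with Gershgorin's theorem. Becchetti, Russo and Skorupinski \cite{BRS} give dimension-free sufficient widths for one random layer to have full rank on separated data. The full NTK has more parameters than neurons and can be well conditioned at sublinear widths. This is shown in \cite{MZ} for two layers and in \cite{BAM} for deep networks with smooth activations; see \cite{KMM} for ReLU networks on arbitrary spherical data. These works give sufficient conditions and do not describe the behavior at the threshold.

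The limiting spectrum of feature matrices is studied in \cite{PW,BP,FW} for proportional widths and activations with zero Gaussian mean. That normalization removes the common direction responsible for our transition. Local laws for random features, away from the origin, are proved in \cite{FMPW} under concentration of quadratic forms. That paper also points out that scale mixtures violate this hypothesis. The map \eqref{eq:rho} is the arc-cosine kernel \cite{CS}, and the tendency of deep ReLU networks to have dead neurons at initialization is well known \cite{LSSK}. To our knowledge, the effect on the interpolation width and on the critical exponent has not been determined before.

The approach to invertibility through distances is due to Rudelson and Vershynin \cite{RV} and Tao and Vu \cite{TV}, who treat independent entries. Inequality \eqref{eq:TV} below is taken from \cite{TV}. Bounds for independent log-concave columns appear in \cite{FLM}; such columns have densities, while ours have atoms. Our use of exchangeability in \eqref{eq:lev} follows the leverage-score argument of \cite{Mourtada}. Lemma \ref{lem:gauss} is in the spirit of Eldan's gradient complexity \cite{Eldan}. Its width estimate uses Aden-Ali's PAC-Bayesian proof \cite{AA} of an inequality of Lata{\l}a \cite{Latala}.

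\section{Conclusions and Open Problems}

We have located the width at which a random ReLU layer can memorize $N$ samples, and found the order of its smallest singular value above that width. The first three layers behave like matrices with independent entries. Deeper layers are governed by their almost dead and almost linear neurons.

For $k\ge4$, our bounds leave open the size of $\smin(F_k)$ when $n_k-N$ is within a constant factor of its critical value, as well as its limiting law. We also assume that the preceding widths are polynomial in $N$, and we do not track the dependence of the constants on $k$. It would be interesting to know whether the full NTK has a similar transition at its own threshold, and whether training the hidden layers removes the extreme neurons.

\appendix

\section{Missing Proofs from Section \ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma \ref{lem:normal}}
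Let $q_0=\E\|x\|^2$, $q_l=q_{l-1}n_l\beta_l^2/2$ and $\omega'=N^{-\alpha/3}$. We claim that w.o.p., for $l<k$ and $i\ne j$,
\[
\|f_l(x_i)\|^2=q_l(1+O(\omega')),\qquad \ip{f_l(x_i),f_l(x_j)}=q_l(\rho_l+O(\omega')).
\]
For $l=0$, apply Assumption \ref{ass:data} to $\|x\|$ and to $\ip{x,x_j}$. Given layer $l-1$, the inner product at layer $l$ is a sum of $n_l$ i.i.d.\ sub-exponential variables. Its mean is $\frac12n_l\beta_l^2\|f_{l-1}(x_i)\|\|f_{l-1}(x_j)\|$ times $\varrho$ of the previous cosine \cite{CS}. The function $\varrho$ is $1$-Lipschitz, $\varrho(1)=1$, and $n_l\omega'^2\ge N^{\alpha/3}$. So Bernstein's inequality and a union bound prove the claim.

Let $\bar f_i$ be the normalized rows of $F_{k-1}$. If $k=1$, take $z_i=\bar f_i$, $\bb=0$, and let $t$ be an auxiliary variable. If $k\ge2$, let $e$ be the unit vector along $\sum_i\bar f_i$. Then $\ip{\bar f_i,e}=\sqrt\rho+O(\omega')$. Hence $\bar f_i=\lambda_i(b_ie+z_i)$ for unit vectors $z_i\perp e$, where
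\[
\lambda_i=\sqrt{1-\rho}+O(\omega'),\qquad b_i=b+O(\omega'),\qquad \ip{z_i,z_j}=O(\omega')\quad(i\neq j).
\]
Let $t$ and $w$ be the components along $e$ and $e^\perp$ of a column of $W_k/\beta_k$. The lemma follows from the homogeneity of $\sigma$ and from $\omega'=o(\omega)$. \qed

\subsection{Proof of Lemma \ref{lem:dead}}
We have $G(y)=Q(Q^{-1}(y)/b)$, so the first claim follows from $Q(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$. The rest is the classical calculation of an equicorrelated orthant probability. If all correlations between the pre-activations equal $\rho$, a column is dead with probability
\[
\E(1-Q(bt))^N=\int_0^N\Big(1-\frac yN\Big)^{N-1}G(y/N)\,dy\sim\Gamma(1+a)\,G(1/N)\sim\frac{D_k}N.
\]
Here we used dominated convergence: $G(y/N)/G(1/N)$ tends to $y^a$ and is at most $C(1+y)^C$. These asymptotics are locally uniform in $\rho$. By Slepian's inequality, the true probability lies between the values for $\rho\pm C\omega$. They have the same asymptotics because $\omega\log N\to0$. Linear columns are handled by symmetry. \qed

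\section{Missing Proofs from Sections 4 and \ref{sec:dist}}\label{app:dist}

Let $\mu_j(\beta)$ be the $j$-th coefficient of $\sigma(\beta+\cdot)$ in the orthonormal Hermite basis. It is a smooth function of $\beta$. With $M_j=\diag(\mu_j(b_it))_{i\le N}$,
\begin{equation}\label{eq:herm}
\Sigma_t=\sum_{j\ge0}M_j(ZZ^T)^{\circ j}M_j,
\end{equation}
and $\Cov(\phi\mid t)$ is the same sum over $j\ge1$. Fix a constant $r\ge2$ with $N\omega^r\le1/2$. By Gershgorin's theorem, $\frac12I\preceq(ZZ^T)^{\circ j}\preceq\frac32I$ for $j\ge r$, and $\|Z\|^2\le1+N\omega$. We write $g_i=\ip{z_i,w}$. For $|t|\le3\sqrt{\log N}$ we have $(b_i^2-b^2)t^2=o(1)$, so replacing $b$ by $b_i$ changes $Q(b|t|)$ and $v(t)$ by at most a constant factor.

\subsection{Proof of Lemma \ref{lem:one}}
The functions $\sigma(\beta+y)$ and $\sigma(-\beta-y)$ differ by an affine function of $y$. Hence
\[
\sum_{j\ge r}\mu_j(\beta)^2=\E(g-|\beta|)_+^2-\sum_{j<r}\mu_j(-|\beta|)^2.
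\]
For $j<r$ we have $|\mu_j(-|\beta|)|\le C(1+|\beta|)^Ce^{-\beta^2/2}$. So the left side is $\Theta(\E(g-|\beta|)_+^2)$ for large $|\beta|$. The same holds for bounded $\beta$ by continuity, since $\sigma$ is not a polynomial. Thus the terms $j\ge r$ of \eqref{eq:herm} sum to a matrix between $cv(t)I$ and $Cv(t)I$. For $t\le0$, the terms $j<r$ have total trace at most $CN(1+|t|)^Cv(t)^2$. This proves (a) and (b).

For (c), let $q$ be even and choose a constant $r'$ with $N^{q/2}\omega^{r'}\le1$. Let $\chi_i$ be the part of $\sigma(b_it+\cdot)$ of Hermite degree at least $r'$. Its $L^{2q}$ norm is at most $C_q$. Put $T=\sum_iu_i\chi_i(g_i)$ and expand $\E T^q$ as a sum over $q$-tuples of indices.

By H\"older's inequality, the tuples in which every index is repeated contribute at most $C_q\|u\|^q$. Suppose an index $i$ occurs only once. The projection of $z_i$ onto the span of the other $z_j$ in the tuple has norm at most $C_q\omega$. So the conditional expectation of $\chi_i(g_i)$ given those $g_j$ has $L^2$ norm at most $C_q\omega^{r'}$. These tuples contribute at most $C_q\omega^{r'}\|u\|_1^q\le C_q\|u\|^q$.

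Thus $\|T\|_{L^q}\le C_q\|u\|$. The difference $\ip{u,\phi}-T$ is a polynomial in $w$ of degree below $r'$. Gaussian hypercontractivity gives $\|\ip{u,\phi}\|_{L^q}\le C_q(\|\ip{u,\phi}\|_{L^2}+\|u\|)$, and (a) absorbs the last term. \qed

\subsection{Proof of Lemma \ref{lem:ball}}
Let $\|u\|_*=1$ and $f(t)=(u^T\Sigma_tu)^{1/2}$ for $|t|\le1$. By \eqref{eq:herm}, $f(t)^2=\sum_j\|\sum_iu_i\mu_j(b_it)z_i^{\otimes j}\|^2$. The terms $j\ge r$ add up to $\Theta(\|u\|^2)$. In the other terms, expand in $b_i-b$ up to order $r-1$. The remainder has norm $O(\omega^r\|u\|_1)=O(\|u\|)$. Therefore $f(t)=\Theta(\|u\|+\|\Xi(t)\|)$, where
\[
\Xi(t)=\bigoplus_{j<r}\ \sum_{l<r}\frac{t^l\mu_j^{(l)}(bt)}{l!}\sum_iu_i(b_i-b)^lz_i^{\otimes j}.
\]
Every linear functional of $\Xi$ lies in one finite-dimensional space of smooth functions on $[-1,1]$, which does not depend on $N$. Equivalence of norms on that space gives $\sup\|\Xi'\|\le C\sup\|\Xi\|$. Hence $f\ge c$ on an interval of length $c$.

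By Lemma \ref{lem:one}(c) and the Paley--Zygmund inequality, $\E\min(|\ip{u,\bar\phi}|,1)\ge c_0$ for a constant $c_0>0$. By symmetrization and contraction, the empirical mean of this function deviates from its expectation, uniformly over $\mathcal U$, by at most $4c_1$ on average. Take $c_1\le c_0^2/16$. The bounded differences inequality shows that, with probability $1-e^{-c_1n}$, all these empirical means are at least $c_0/2$. Then at least $c_0n/4$ of the terms are at least $c_0/4$. \qed

\subsection{Proof of Lemma \ref{lem:spread}}
Let $\mathcal U$ consist of all $u$ with $\|u\|_*=1$ and $\sum_{i\notin S}u_i^2\le c_*$ for some $|S|\le c_*N$. Since $\|u\|\le C$,
\[
\sup_{u\in\mathcal U}|\ip{u,h}|\le\sqrt{c_*}\,\|h\|+C(c_*N)^{1/4}\|h\|_4.
\]
As $\E h_i^4\le C/N^2$, the right side has mean at most $Cc_*^{1/4}$. Choose $c_*\le c_1/2$ so small that Lemma \ref{lem:ball} applies. For $u\in\mathcal U$, the second term in the bracket of \eqref{eq:spread} is then at least $c_1^3/2$. For any other $u$ with $\|u\|_*=1$, the first term exceeds $c_*$. \qed

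\subsection{Proof of Lemma \ref{lem:fresh}}
Keeping only the columns in $J$ gives $\tr(A+\theta I)^{-1}\le2s/\theta+B=3B$. By \eqref{eq:spread}, $\bar\Sigma\preceq C_1(I+A/N)$, and \eqref{eq:trace} follows.

Let $\mathcal U=\{u:\|u\|_*=1,\ u^TAu\le\theta\|u\|^2\}$. On this set $u^T(A+\theta I)u\le C\theta$. For the fresh columns, Cauchy--Schwarz and \eqref{eq:trace} give
\[
\E\sup_{u\in\mathcal U}|\ip{u,h}|\le\Big(\frac{C\theta}{n'}\tr\big(\bar\Sigma(A+\theta I)^{-1}\big)\Big)^{1/2}\le C\sqrt{s/n'}.
\]
For large $C_*$, Lemma \ref{lem:ball} applies. For $u\in\mathcal U$, the fresh columns then contribute at least $c_1^3n'\ge c\theta\|u\|^2$ to the quadratic form. In all other directions the pool contributes at least $\theta\|u\|^2$. \qed

\subsection{Proof of Lemma \ref{lem:large}}
Write $v=v(t)$, $\kappa=\kappa(t)$ and $\ell=\dim V$. Note that $c\kappa/(N\log N)\le v\le C\kappa/N$.

\paragraph{(a)}
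Let the columns of $U$ be an orthonormal basis of $V$, and put $T=(U^T\Cov(\phi)U)^{-1/2}U^T$. By Lemma \ref{lem:one}(a), $\|T\|^2\le C/v$ and $\|P_V\phi\|^2\ge cv\|T\phi\|^2$. Also $\E\|T\phi\|^2\ge\ell$.

The Jacobian of $\phi$ in $w$ is $M_1Z+\diag(\zeta)Z$, where $\zeta_i=\sigma'(b_it+g_i)-\mu_1(b_it)$. Since $\Cov(\phi)\succeq M_1ZZ^TM_1$, we have $\|TM_1Z\|\le1$. Separating the diagonal of $ZZ^T$ gives $\|\diag(\zeta)Z\|^2\le1+\omega\|\zeta\|^2$.

Let $A_i=\{|g_i|\ge|b_it|\}$. Then $\zeta_i^2\le\mathbf 1_{A_i}+\PP(A_i)$. The covariance of $l$ distinct $g_i$ has norm at most $1+l\omega$. A Chernoff bound for the sum of their squares shows that $l$ distinct events $A_i$ all occur with probability at most
\[
C_l\exp\big(-(1-\eta/2)\,l\,b^2t^2/2\big)\le C_l(N^{\eta-1}\kappa)^l.
\]
Hence $\|\zeta\|^2$ has $L^q$ norm at most $C_qN^\eta\kappa$. As $\kappa\ge N^{4\eta}$, the squared norm of the gradient of $w\mapsto\|T\phi\|$ has $L^q$ norm at most
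\[
C_q\big(1+v^{-1}(1+\omega N^\eta\kappa)\big)\le C_qN^{1-3\eta}\le C_qN^{-2\eta}\ell.
\]
The Gaussian Poincar\'e inequality in $L^q$ states that $\|f-\E f\|_{L^q}\le C_q\|\nabla f\|_{L^q}$. Applying it for every $q$ shows that $\|T\phi\|\ge\sqrt\ell/2$ w.o.p.

\paragraph{(b)}
We may assume $1\le\kappa\le N^{4\eta}$. Diagonalize the form $\|Z^Tu\|^2$ on $V\cap\bb^\perp$. This gives a subspace of at least a third of the dimension of $V$ on which either $\|Z^Tu\|\le N^{-1/4}\|u\|$ throughout, or $\|Z^Tu\|\ge N^{-1/4}\|u\|$ throughout. Replace $V$ by this subspace, which is still spread, and write $P=P_V$. We have $N^{-2\eta}\le\ell v\le CN^{4\eta}$.

The vector $\psi$ of \eqref{eq:psi} satisfies
\[
\E\psi_i\le C\kappa/N,\qquad \E\psi_i^2=\Theta(v),\qquad \E\psi_i^4\le Cv^2N/\kappa.
\]
On $[-\log N,\log N]^2$, the density of $(g_i,g_j)$ is $1+O(\omega\log^2N)$ times the product density. The region outside contributes less than any power of $N$. So $\E\psi_i^l\psi_j^l\le(1+C/\kappa)\E\psi_i^l\,\E\psi_j^l$ for $i\ne j$ and $l=1,2$.

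The set $S=\{i:P_{ii}>\ell/(c_*N)\}$ has at most $c_*N$ elements. Summing the spread inequality over an orthonormal basis of $V$ gives $\sum_{i\notin S}P_{ii}\ge c\ell$. Therefore $\sum_{i\notin S}P_{ii}\psi_i^2$ has mean $\Theta(\ell v)$ and variance $O(\ell^2v^2/\kappa)$. Moreover,
\[
\E\sum_{i\ne j}|P_{ij}|\psi_i\psi_j\le C(\kappa/N)^2N\|P\|_F\le CN^{8\eta-1/2}.
\]
By the inequalities of Chebyshev and Markov, with probability at least $1-C/\kappa$,
\[
\|P\psi\|^2\ge c\ell v\qquad\text{and}\qquad\|\psi\|_1\le\kappa^2\le N^{8\eta}.
\]
This settles the case $t<0$. If $t>0$, then $P\phi=P\psi+PZw$. In the first alternative above, $\|PZw\|_\infty\le N^{-1/4}\log N$ w.o.p., so
\[
\|P\phi\|^2\ge\|P\psi\|^2-2\|\psi\|_1\|PZw\|_\infty\ge c\ell v.
\]
In the second, $\|PZw\|\ge\frac12N^{-1/4}\sqrt\ell\ge N^{1/5}$ w.o.p., so $\|P\phi\|^2\ge(N^{1/5}-N^{8\eta})^2\ge\ell v$. \qed

\subsection{Proof of Lemma \ref{lem:small}}
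Given $\mathcal T$, the central columns are i.i.d.\ and independent of the others. Let $\phi$ have their law, and let $V$ be spread with $\dim V\ge N^{1-\eta}/2$. The second moment $\Sigma_V$ of $P_V\phi$ satisfies $cI\preceq\Sigma_V\preceq CI$ on $V$.

We claim that $Y=\Sigma_V^{-1/2}P_V\phi$ is regular in $V$. Condition (i) follows from Lemma \ref{lem:one}(c). The conditioned variable $t$ has density at least $cN^\eta$ on its interval, so it is a $CN^{-\eta}$-Lipschitz image of a standard Gaussian. Thus $Y$ has squared Lipschitz constant at most
\[
C(N^{-2\eta}\|\bb\|^2+\|Z\|^2)\le CN^{1-2\eta}\le C(\dim V)^{1-\eta},
\]
which is (ii). Part (b) now follows from Theorem \ref{thm:proj}(b).

For (a), let $p'$ be the number of central columns in $J\setminus\{j\}$. Choose $V$ of dimension $p'+s+1$, orthogonal to the non-central columns of $J\setminus\{j\}$ and determined by them. It is spread w.o.p. By Lemma \ref{lem:large}, the vector $x=\Sigma_V^{-1/2}P_V\phi_j$ has $\|x\|^2\ge c\,v(t_j)\dim V$, except with the probability allowed in the statement. Finally, $d_j(J)$ is at least a constant times the distance from $x$ to the span of the $p'$ copies of $Y$. These are independent of $x$, so Theorem \ref{thm:proj}(a) applies. \qed

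\subsection{Proof of Lemma \ref{lem:neg}}
Put $v_j=1$ for central columns and $v_j=v(t_j)$ otherwise, so that $v_j=\Theta(v(t_j))$. Since $b<1$, we have $\E[1/v(t)]<\infty$. At a cost of $\epsilon+o(1)$ in probability, we may condition on a good $\mathcal T$ with $\sum_j1/v_j\le CN/\epsilon$. No column is extreme. If $s\ge N^{1/20}$, take the $N-s$ columns with the smallest $|t_j|$, and use Lemma \ref{lem:small}(a) with a union bound.

For smaller $s$, list the central columns first and put $J_\ell=\{\ell+1,\dots,N\}$. By Step 1 of the proof of Theorem \ref{thm:width}, the columns form a basis w.h.p. Let $u_1,\dots,u_N$ be the dual basis, so that $\|u_j\|=1/d_j(J_0)$. For $j>\ell$, let $P$ be the projection onto the orthogonal complement of the columns in $J_\ell\setminus\{j\}$. Its range is spanned by $u_1,\dots,u_\ell,u_j$. Expanding $P\phi_j$ in these vectors gives
\[
\|P\phi_j\|^2u_j=P\phi_j-\sum_{i\le\ell}\ip{P\phi_j,P\phi_i}u_i.
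\]
Since $\|P\phi_j\|=d_j(J_\ell)$, it follows that
\begin{equation}\label{eq:TV}
d_j(J_\ell)\,\|u_j\|\le1+\sum_{i\le\ell}\|P\phi_i\|\,\|u_i\|.
\end{equation}

Let $E_{\ell,j}$ be the event that $d_j(J_\ell)^2\ge v_j$ and $\|P\phi_i\|\le\ell$ for all $i\le\ell$. For $\ell\le N^{1/10}$, the probability that the columns form a basis and $E_{\ell,j}$ fails is at most $C_K\ell^{-K}$. Indeed, the first condition is covered by Lemma \ref{lem:small}(a). For the second, the range of $P$ is independent of $\phi_i$ and spread w.o.p. When it is spread and has dimension $\ell+1$, Lemma \ref{lem:one}(c) bounds the $L^q$ norm of $\|P\phi_i\|$ by $C_q\sqrt\ell$.

Let $\ell_0$ be a large constant and $\ell_{i+1}=\ell_i^2$. Let $\ell_I$ be the last term not exceeding $N^{1/10}$, so that $\ell_I>N^{1/20}$. Let $\mathcal G$ be the event that the columns form a basis and
\begin{itemize}
\item $\|u_j\|\le C_2$ for $j\le\ell_0$;
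\item $E_{\ell_i,j}$ holds for all $i<I$ and $\ell_i<j\le\ell_{i+1}$;
\item $E_{\ell_I,j}$ holds for all $j>\ell_I$.
\end{itemize}
Choose first $\ell_0$ and then $C_2\geq1$ large in terms of $\epsilon$. A union bound and Lemma \ref{lem:small}(b) give $\PP(\mathcal G)\ge1-\epsilon$. On $\mathcal G$, induction using \eqref{eq:TV} gives $\max_{j\le\ell_i}\|u_j\|\le C_2\ell_i^3$ for $i\le I$, because $1+C_2\ell^5\le C_2\ell^6$.

Now fix $j>\ell_I$, and let $i$ be the first index for which $E_{\ell_i,j}$ holds. On $\mathcal G$, we have $\sqrt{v_j}\|u_j\|\le C_2\ell_i^6$ by \eqref{eq:TV}. A given value $i\ge1$ occurs with probability at most $C_K\ell_{i-1}^{-K}=C_K\ell_i^{-K/2}$. Taking $K=50$ yields
\[
\E[\|u_j\|^4;\mathcal G]\le C_\epsilon/v_j^2.
\]
We always have $d_j(J_s)^{-1}\le\|u_j\|$. For $s\ge1$, Lemma \ref{lem:small}(a) also gives $d_j(J_s)^2\ge csv_j$ outside an event of probability $Cs^{-2}$. By Cauchy--Schwarz,
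\[
\E[d_j(J_s)^{-2};\mathcal G]\le\frac{C_\epsilon}{(s+1)v_j}\qquad(s\ge0).
\]
On $\mathcal G$, the indices $j\le\ell_I$ contribute at most $C_2^2\ell_I^7\le C_2^2N/(s+1)$ in total. Summing over $j$ and applying Markov's inequality proves the lemma, after rescaling $\epsilon$. \qed

\section{Missing Proofs from Section \ref{sec:proj}}\label{app:proj}

Define subspaces $\R^p=H_p\supset H_{p-1}\supset\dots\supset H_1$ with projections $P_j$ as follows. Let $y_j=P_jY_j/\|P_jY_j\|$, or any measurably chosen unit vector of $H_j$ if $P_jY_j=0$. Put $H_{j-1}=H_j\cap y_j^\perp$. Then $\dim H_j=j$, and $H_j$ is orthogonal to $Y_{j+1},\dots,Y_p$. We write $\E_j$ for conditional expectation given these vectors, and set $h_j=\|P_jY_j\|^2/j$.

For a fixed vector $x$, let $e_j\in H_j$ be the unit vector along $P_jx$ (arbitrary if $P_jx=0$), and put $\zeta_j=\ip{e_j,Y_j}^2$. Then $\E_jh_j=\E_j\zeta_j=1$, all conditional moments of $\zeta_j$ are bounded, and
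\begin{equation}\label{eq:shrink}
\|P_{j-1}x\|^2=\|P_jx\|^2\Big(1-\frac{\zeta_j}{jh_j}\Big)\qquad\text{if }h_j>0.
\end{equation}
Condition (ii), the Gaussian Poincar\'e inequality and Gaussian concentration give, for symmetric $A$,
\begin{equation}\label{eq:quad}
\Var(Y^TAY)\le Cp^{1-\eta}\|A\|_F^2,\qquad \big\|\|Y\|^2/p-1\big\|_{L^q}\le C_qp^{-\eta/2}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:gauss}}

\paragraph{Step 1: $H_s$ is nearly orthogonal to a fixed vector.}
By the Paley--Zygmund and Markov inequalities, the event $\{\zeta_j\ge1/2,\ h_j\le C\}$ has conditional probability at least $c$. So for $j>s$, \eqref{eq:shrink} gives $\E_j\|P_{j-1}x\|^{2s}\le e^{-cs/j}\|P_jx\|^{2s}$. Iterating, $\E\|P_sx\|^{2s}\le(s/p)^{cs}\|x\|^{2s}$. By Markov's inequality, with a smaller $c$,
\begin{equation}\label{eq:avoid}
\PP\big(\|P_sx\|>(s/p)^c\|x\|\big)\le e^{-cs}\qquad(1\le s\le p/2).
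\end{equation}

\paragraph{Step 2: a set of small Gaussian width.}
For $r\ge1$, define the multilinear map
\[
T_r(u_1,\dots,u_r)=\E\Big[Y\prod_l\ip{u_l,Y}\Big]-\sum_l\E\Big[\prod_{l'\ne l}\ip{u_{l'},Y}\Big]u_l,
\]
and write $T_r(u)=T_r(u,\dots,u)$. Let $\beta=p^{1-\eta}$, and let $\xi_1,\dots,\xi_r$ be independent $\mathcal N(0,I/\beta)$ vectors. We claim that, for every unit vector $u$,
\begin{equation}\label{eq:smooth}
\E\|T_r(u+\xi_1,\dots,u+\xi_r)\|^2\le C_r.
\end{equation}
Put $U=\ip{u,Y}$, expand by multilinearity, and consider a term containing $j$ of the $\xi_l$.

If $j=0$, the term is bounded by (i). If $j=1$, it equals
\[
\E[(YY^T-I)U^{r-1}]\,\xi-(r-1)\ip{\E[YU^{r-2}],\xi}\,u.
\]
By duality, Cauchy--Schwarz and \eqref{eq:quad}, the matrix here has squared Frobenius norm at most $C_r\beta$. So the term has bounded second moment.

For $j\ge2$, let $Y'$ be an independent copy of $Y$ and $U'=\ip{u,Y'}$. By (i), $\|\ip{Y,Y'}\|_{L^q}\le C_q\sqrt p$, and hence
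\[
\|\E[Y^{\otimes i}U^l]\|_F^2=\E[\ip{Y,Y'}^iU^lU'^l]\le C_rp^{i/2}\qquad(i,l\le r+1).
\]
The first part of $T_r$ thus has second moment at most $C_r\beta^{-j}p^{(j+1)/2}$. A summand of the second part has second moment at most $C_r(p/\beta)\beta^{-(j-1)}p^{(j-1)/2}$ if its slot $l$ holds a Gaussian vector, and at most $C_r\beta^{-j}p^{j/2}$ otherwise. All these are bounded because $\beta\ge p^{3/4}$. This proves \eqref{eq:smooth}.

We now argue as in \cite{AA}. Let $\pi_u$ be the law of $(u+\xi_1,\dots,u+\xi_r)$. Its relative entropy with respect to $\pi_0$ is $r\beta/2$. For $\mathbf g\sim\mathcal N(0,I_p)$, the Donsker--Varadhan inequality gives, simultaneously for all unit vectors $u$,
\[
\sqrt\beta\,\ip{\mathbf g,T_r(u)}-\frac\beta2\E_{\pi_u}\|T_r\|^2\le\frac{r\beta}2+\log\E_{\pi_0}\exp\Big(\sqrt\beta\,\ip{\mathbf g,T_r}-\frac\beta2\|T_r\|^2\Big).
\]
By Jensen's inequality, the last term has nonpositive mean in $\mathbf g$. So $\E\sup_{\|u\|=1}\ip{\mathbf g,T_r(u)}\le C_r\sqrt\beta$.

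\paragraph{Step 3: conclusion.}
By Sudakov's inequality, the bounded set $\{T_r(u):\|u\|=1\}$ has a $p^{-\eta/4}$-net with at most $\exp(C_rp^{1-\eta/2})$ points. Apply \eqref{eq:avoid} with $s=s_*$ to each of them. With the stated probability, $\|P_{s_*}T_r(u)\|\le C_rp^{-c}$ for all unit vectors $u$. For $u\in H_{s_*}$ this gives
\[
|\E_YU^{r+1}-r\,\E_YU^{r-1}|=|\ip{u,P_{s_*}T_r(u)}|\le C_rp^{-c}.
\]
Applying \eqref{eq:avoid} to $x=\E Y$ also gives $|\E_YU|\le Cp^{-c}$. Up to these errors, this is the recursion that defines the Gaussian moments. The lemma follows by induction on $r$. \qed

\subsection{Proof of Theorem \ref{thm:proj}}

\paragraph{Step 1: the variance of $h_j$.}
Let $\nu_j^2=\E_j(h_j-1)^2$. By (i), $\nu_j\le C$ always. For $j>s_*$, \eqref{eq:quad} gives $\nu_j^2\le Cp^{-3\eta/4}$. For $j\le s_*$, let $U_1,\dots,U_j$ be the coordinates of $Y$ in an orthonormal basis of $H_j$. We have
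\[
12\,U_i^2U_l^2=(U_i+U_l)^4+(U_i-U_l)^4-2U_i^4-2U_l^4.
\]
On the event of Lemma \ref{lem:gauss} with $r=4$, this gives $\E_YU_i^2U_l^2=1+O(p^{-c})$ for $i\ne l$. Hence $\nu_j^2\le C/j+Cp^{-c}$ on that event. So there is $c_2\in(0,\eta/2]$ such that $\|\nu_j\|_{L^q}\le C_qj^{-c_2}$ for all $j\le p$ and all $q$.

\paragraph{Step 2: all moments of $h_j$.}
Put $\Pi_j=P_j/j$ and $\bar\Pi_j=\E_jy_jy_j^T$. Then
\[
\Pi_{j-1}-\Pi_j=\frac{\Pi_j-y_jy_j^T}{j-1},\qquad \Pi_j-\bar\Pi_j=\E_j\big[(h_j-1)y_jy_j^T\big].
\]
The last matrix has nuclear norm at most $\nu_j$. For an independent copy $Y$,
\[
Y^T\Pi_sY-\frac{\|Y\|^2}p=\sum_{j>s}\frac{Y^T(\bar\Pi_j-y_jy_j^T)Y}{j-1}+\sum_{j>s}\frac{Y^T(\Pi_j-\bar\Pi_j)Y}{j-1}.
\]
By (i), the $L^q$ norm of a quadratic form in $Y$ is at most $C_q$ times the nuclear norm of its matrix. Given $Y$, the first sum is a martingale as $j$ decreases. By Burkholder's inequality, its $L^q$ norm is at most $C_qs^{-1/2}$. The second sum has $L^q$ norm at most $C_q\sum_{j>s}j^{-1-c_2}$. Since $h_s$ has the same law as $Y^T\Pi_sY$, \eqref{eq:quad} yields
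\begin{equation}\label{eq:h}
\|h_s-1\|_{L^q}\le C_qs^{-c_2}.
\end{equation}

\paragraph{Step 3: proof of (a).}
We may assume that $s$ is large and $\|x\|=1$. By \eqref{eq:h} and a union bound, with probability $1-C_Ks^{-K}$ we have $|h_j-1|\le j^{-c_2/2}$ and $\zeta_j\le j^{c_2/4}$ for all $j>s$. On this event, \eqref{eq:shrink} gives
\[
\log\Big(\frac ps\|P_sx\|^2\Big)=\sum_{j>s}\Big[\log\frac j{j-1}+\log\Big(1-\frac{\zeta_j}{jh_j}\Big)\Big]=\sum_{j>s}\frac{1-\zeta_j}j+O(s^{-c_2/4}).
\]
The last sum is a martingale with $L^q$ norm at most $C_qs^{-1/2}$. So the left side exceeds $-\log2$ with probability $1-C_Ks^{-K}$. The distance in (a) is at least $\|P_sx\|$.

\paragraph{Step 4: proof of (b).}
By \eqref{eq:h}, the probability that $h_j=0$ for some $j>s$ is at most $C/s$. For fixed $j$, choose a unit vector $u\in H_j$ as a function of $Y_{j+1},\dots,Y_p$. By Lemma \ref{lem:gauss} and (i), all moments of $\ip{u,Y_j}$ converge to those of $g$. So $\ip{u,Y_j}$ converges in law to $g$, and $\PP(h_j=0)\to0$.

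Letting $p\to\infty$ and then $s\to\infty$, we find that all $h_j$ are positive with probability tending to one. On this event the vectors are linearly independent, and the distance in (b) equals $|\ip{u,Y_1}|$ for a unit vector $u\in H_1$. \qed

\end{document}
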